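# The size of dictionaries for classifying unions of subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many atoms are needed to classify a union of $L$ subspaces of dimension at most $\delta$ by $\ell_1$ sparse coding. Fawzi and Frossard obtained a classifier through the subspace detection property, with a dictionary of size exponential in $\delta$, and asked whether this size is necessary. We show that, for unit-norm atoms, it is. There are $4\delta$ pairwise disjoint subspaces on which even a weak form of detection requires $2^\delta$ atoms. Classification itself is exponentially cheaper. In ambient dimension at least $4L\delta$, any two unions that meet only at the origin are separated with $5L\delta$ atoms, whatever their angles. This is optimal up to the constant. Finally, for any fixed $L$ and minimal angle, and subspaces of small relative dimension, a dictionary of noisy samples with constant redundancy classifies all points near the subspaces.**

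## I. Introduction

Many recognition systems compute a sparse code of the input and apply a linear classifier to it. Fawzi and Frossard [1] analyzed this architecture when each class is a union of subspaces. They proved that some finite dictionary makes the $\ell_1$ codes of the two classes linearly separable, however small the angles between the subspaces.

Their proof goes through the *subspace detection property*, which asks that every point be coded by atoms of its own subspace. This property also underlies the theory of sparse representation classification [2] and sparse subspace clustering [3], [4]. To enforce it, they place a fine net on each subspace. The dictionary is then exponentially large in the dimension, and it grows without bound as the angles decrease. They asked whether exponential size is needed for detection, and how practical dictionaries of limited size behave.

We show that detection and classification have exponentially different costs. For unit-norm atoms, our results are as follows.

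- **Detection requires exponentially many atoms in the worst case** (Theorem 1). This holds for every dictionary, with only linearly many subspaces, and even if the correct subspace need only receive a small fraction of the code.
- **Classification requires only linearly many atoms** (Theorem 2). The bound does not depend on the angles. It assumes that the ambient dimension is at least $4L\delta$, which can be arranged by padding the data with zeros.
- **At a fixed angle, noisy samples suffice** (Theorem 3). The redundancy of the dictionary does not depend on the dimensions, and the guarantee holds for all test points at once.

Both positive results use atoms that lie outside the subspaces.

Section II fixes the definitions. Sections III, IV and V prove the three theorems. Section VI compares them with earlier work, and Section VII discusses their limits.

## II. Problem formulation

Let $\mathcal W_1,\dots,\mathcal W_L$, with $L\ge2$, be nonzero subspaces of $\mathbb R^n$ of dimension at most $\delta$. Two subspaces are *disjoint* if they meet only at the origin. We denote by $\kappa$ the largest inner product between unit vectors taken in two different subspaces, and by $\Pi_{\mathcal W}$ the orthogonal projection onto $\mathcal W$.

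A *dictionary* is a matrix $D\in\mathbb R^{n\times N}$ whose columns, the *atoms*, have unit Euclidean norm. This is the normalization of the construction in [1] and of [5], [6]. A *signed atom* is an atom or its negative. For $x$ in the span of $D$, let
$$\|x\|_D=\min\{\|c\|_1: Dc=x\}.$$
Any minimizer $c$ is called a *code* of $x$. Its *feature vector* $c^+\in\mathbb R^{2N}$ lists the positive and negative parts of $c$.

For classification, the subspaces are split into two nonempty classes $\{\mathcal S_i\}$ and $\{\mathcal T_j\}$. We say that $(D,w)$ *separates* the classes if $D$ spans all the subspaces and
$$w^Tc^+\le0\ \text{ for }x\in\textstyle\bigcup_i\mathcal S_i,\qquad w^Tc^+>0\ \text{ for }x\in\bigcup_j\mathcal T_j\setminus\{0\},$$
for every code $c$ of $x$. This is the classifier of [1] with zero bias.

**Problem 1.** *How many atoms are needed to separate the two classes?*

Our lower bound applies to the following relaxation of subspace detection.

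**Property 1** ($\varphi$-detection). *Let $0<\varphi\le1$. The dictionary $D$ has the $\varphi$-detection property if, for every $i$, every nonzero $x\in\mathcal W_i$ has a code that puts at least a fraction $\varphi$ of its $\ell_1$ norm on atoms lying in $\mathcal W_i$.*

The subspace detection property implies $\varphi$-detection for every $\varphi$. Property 1 also allows additional atoms outside the subspaces. Since a limit of codes is a code, requiring it only for almost every $x\in\mathcal W_i$ gives the same property.

**Problem 2.** *How many atoms are needed for $\varphi$-detection on pairwise disjoint subspaces?*

## III. Lower bounds for subspace detection

### A. A small number of subspaces

**Theorem 1.** *Let $\delta,m\ge2$ be integers, $n\ge2\delta$ and $0<\varphi\le1$. There exist $L=(m+2)\delta$ pairwise disjoint subspaces of $\mathbb R^n$, of dimension at most $\delta$, such that every dictionary with the $\varphi$-detection property has*
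$$N\ge m^{\delta}.$$

*Proof:* An atom that lies very close to a subspace forces a nearby atom inside that subspace. We arrange the subspaces in $\delta$ stages, so that each stage makes $m$ distinct copies of every atom produced by the previous one.

We work in $\mathbb R^{2\delta}\subset\mathbb R^n$, with orthonormal basis $e_0,\dots,e_{2\delta-1}$. Set
$$H=\frac{4\sqrt{2\delta}}{\varphi},\qquad t_0=1,\qquad t_k=\frac{t_{k-1}^2}{512\,mH},\qquad \epsilon=\frac{t_\delta}{16}.$$
For $1\le k\le\delta$ and $1\le s\le m$, define
$$\mathcal U_{k,s}=\operatorname{span}(e_0+s\,t_ke_k,\ e_1,\dots,e_{k-1}).$$
Our arrangement consists of the $2\delta$ coordinate axes and of $k$-dimensional subspaces $\mathcal W_{k,s}\subset\mathbb R^{2\delta}$ with
$$\|\Pi_{\mathcal W_{k,s}}-\Pi_{\mathcal U_{k,s}}\|\le\epsilon .$$
We choose them one at a time so that the whole arrangement is pairwise disjoint. This is possible because any two dimensions sum to at most $2\delta$, so disjointness is an open dense condition.

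Let $D$ have the $\varphi$-detection property. Every axis contains an atom, hence
$$\|y\|_D\le\|y\|_1\le\sqrt{2\delta}\,\|y\|_2\qquad\text{for } y\in\mathbb R^{2\delta}.\tag{1}$$

**Lemma 1.** *Let $a\in\mathbb R^{2\delta}$ be a signed atom at distance at most $t\le1/2$ from a subspace $\mathcal W$ of the arrangement. Then $\mathcal W$ contains a signed atom $b$ with $\|a-b\|_2^2\le Ht$.*

To prove the lemma, let $x=\Pi_{\mathcal W}a$. By (1), $\|x\|_D\le1+\sqrt{2\delta}\,t$. Write the code given by Property 1 as $x=\sum_bc_b\,b$, where $b$ runs over signed atoms and $c_b\ge0$. The atoms have unit norm and $\langle a,x\rangle=\|x\|_2^2\ge1-t^2$, so
$$\sum_bc_b\|a-b\|_2^2=2\|x\|_D-2\langle a,x\rangle\le2\sqrt{2\delta}\,t+2t^2\le3\sqrt{2\delta}\,t.$$
The atoms in $\mathcal W$ have total weight at least $\varphi\|x\|_D\ge\varphi\|x\|_2\ge3\varphi/4$. One of them therefore satisfies $\|a-b\|_2^2\le Ht$, which proves the lemma.

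Let $\mathcal V_k=\operatorname{span}(e_0,\dots,e_k)$. We construct by induction sets $A_k\subset\mathbb R^{2\delta}$ of $m^k$ signed atoms such that:

1. every $a\in A_k$ is within distance $\epsilon$ of $\mathcal V_k$;
2. every $a\in A_k$ satisfies $\|a-e_0\|_2\le\frac1{16}\sum_{j<k}t_j\le\frac18$;
3. distinct elements of $A_k$ are at distance at least $t_k/4$.

We start with $A_0=\{e_0\}$. Let $a\in A_{k-1}$ and $v=\Pi_{\mathcal V_{k-1}}a$. The vector $v+st_k\langle v,e_0\rangle e_k$ belongs to $\mathcal U_{k,s}$, so
$$\operatorname{dist}(a,\mathcal W_{k,s})\le mt_k+2\epsilon\le2mt_k\le\frac1{256H}.$$
Lemma 1 gives a signed atom $b(a,s)\in\mathcal W_{k,s}$ with
$$\|a-b(a,s)\|_2\le\sqrt{2mHt_k}=t_{k-1}/16.\tag{2}$$
Let $A_k$ consist of these atoms. Condition 1 holds because $\mathcal U_{k,s}\subset\mathcal V_k$, and condition 2 follows from (2). It remains to show that different pairs $(a,s)$ give atoms at distance at least $t_k/4$.

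If $a\ne a'$, then by (2) and the induction hypothesis,
$$\|b(a,s)-b(a',s')\|_2\ge t_{k-1}/4-t_{k-1}/8\ge t_k/4.$$

Now let $b=b(a,s)$ and $b'=b(a,s')$ with $s\ne s'$. The functional $\psi_s(y)=\langle y,e_k-st_ke_0\rangle$ vanishes on $\mathcal U_{k,s}$ and has norm at most $2$. Thus $|\psi_s(b)|\le2\epsilon$ and $|\psi_{s'}(b')|\le2\epsilon$. By condition 2,
$$|\psi_s(b')-\psi_{s'}(b')|\ge t_k\langle b',e_0\rangle\ge\tfrac78t_k.$$
It follows that
$$2\|b-b'\|_2\ge|\psi_s(b-b')|\ge\tfrac78t_k-4\epsilon\ge t_k/2,$$
which completes the induction.

All elements of $A_\delta$ have a positive $e_0$ coordinate, so no two are opposite. They therefore come from $m^\delta$ distinct atoms. ∎

Taking $m=2$ gives $4\delta$ subspaces that require $2^\delta$ atoms, which answers the question of [1]. With $m=\delta$, quadratically many subspaces require $\delta^\delta$ atoms. By contrast, $\ell_0$ coding detects almost every point with one basis per subspace [1, Theorem 1].

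The bound also covers the residual rule of [2], with one class per subspace. Suppose that all atoms lie in the subspaces and that each subspace contains at least one. Let $y_j$ be the part of $x=Dc$ contributed by the atoms of $\mathcal W_j$. The rule returns an index minimizing $\|x-y_j\|_2$.

Apart from providing atoms on the axes, Property 1 was used only at points with $\|x\|_D\le1.01\|x\|_2$. For such a point, scaled to unit norm,
$$\sum_j\big(1-\|x-y_j\|_2^2\big)=2-\sum_j\|y_j\|_2^2\ge0.97.$$
The winning index $i$ thus has $2\|y_i\|_2\ge0.97/L$, and it carries at least a fraction $1/(3L)$ of the code. On the arrangement built for $\varphi=1/(3L)$, the rule can therefore be correct everywhere only with at least $m^\delta$ training samples, however they are chosen.

### B. A fixed angle

The angles in Theorem 1 are extremely small. If $L$ is unrestricted, a simpler argument shows that nets are necessary even at a fixed angle.

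**Proposition 1.** *Let $\delta\ge2$ and $0<\theta\le1/48$. For $n$ large enough, there is an arrangement with $\kappa\le\sqrt{1-\theta^2}$ on which $\varphi$-detection requires*
$$N\ge\frac L2\Big(\frac{\sqrt\varphi}{34\,\theta}\Big)^{\delta-1}.$$

*Proof:* We use two standard estimates on the unit sphere of $\mathbb R^k$, valid for $r\le1$. An $r$-separated set has at most $(3/r)^k$ points. A cap of Euclidean radius $r$ has normalized measure at most $r^{k-1}/2$.

Let $\rho=24\theta$. Take a maximal family of lines whose pairwise cosines are at most $\sqrt{1-\rho^2}$. It has $M\le(8\theta)^{-n}$ members.

We add $M$ uniformly random subspaces of dimension $\delta$, one at a time. If a new subspace violates the bound on $\kappa$ with a given earlier one, then $\theta$-nets of their unit spheres contain two points at distance less than $4\theta$. The probability of a violation at any given step is thus at most $2M(3/\theta)^{2\delta}(4\theta)^{n-1}$, which is less than one for large $n$. We obtain an arrangement with $L=2M$.

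Each line contains an atom. By maximality, the convex hull of these signed atoms contains the ball of radius $\sqrt{1-\rho^2}$. For a unit vector $x$ in an added subspace, the code given by Property 1 therefore satisfies
$$\sum_bc_b\|x-b\|_2^2=2(\|x\|_D-1)\le2\rho^2 .$$
Some signed atom of that subspace is then within $\rho\sqrt{2/\varphi}\le34\theta/\sqrt\varphi$ of $x$. The signed atoms thus form a net of each added subspace, and the estimate on caps concludes the proof. ∎

Conversely, $\theta$-nets satisfy the principal recovery condition of [5], so $L(3/\theta)^\delta$ atoms always suffice. For unrestricted $L$, the net construction is therefore close to optimal.

## IV. Classification with a linear number of atoms

We now solve Problem 1 without going through detection. In this section, subspaces of the same class may intersect.

**Theorem 2.** *Assume that $\mathcal S_i\cap\mathcal T_j=\{0\}$ for all $i,j$, and that $n\ge4L\delta$. There exist a dictionary $D$ with at most $5L\delta$ atoms and a vector $w$ with entries in $\{0,1\}$ that separate the two classes.*

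*Proof:* We make the coding problem behave like a flow through pipes in series, with one pipe for each $\mathcal S_i$. Pipe $i$ has no free capacity when $x\in\mathcal S_i$, while all pipes have some when $x$ is in the second class. The classifier tests whether any flow reaches the end.

*Linear measurements.* Let $p\le L-1$ be the number of subspaces $\mathcal S_i$, let $\mathcal X$ be the span of all the subspaces, and let $m=2\delta-1$. Choose:

- a linear map $\beta:\mathcal X\to\mathbb R^\delta$ that is injective on every $\mathcal T_j$;
- for each $i$, functionals $\alpha_{i1},\dots,\alpha_{im}$ on $\mathcal X$ that vanish on $\mathcal S_i$, such that no $\delta$ of them vanish together at a nonzero point of any $\mathcal T_j$;
- vectors $g_1,\dots,g_m\in\mathbb R^\delta$ with $\|g_k\|_1\le1/2$, any $\delta$ of which form a basis.

Generic choices have these properties, since each $\mathcal T_j$ has dimension at most $\delta$ and embeds in $\mathcal X/\mathcal S_i$.

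*The dictionary.* The space $\mathcal E=\mathbb R^{pm}\oplus(\mathbb R^\delta)^{p+1}$ has dimension at most $3L\delta$, so we may identify it isometrically with a subspace of $\mathcal X^\perp$. Let $e_{ik}$ be the standard basis of its first summand, and let $J_0,\dots,J_p:\mathbb R^\delta\to\mathcal E$ be the inclusions of the other summands. Put
$$\rho=2^{-1/p},\qquad\lambda_k=\sqrt{1-(1+\rho^2)\|g_k\|_2^2}>0,$$
$$\Phi x=J_0\beta x+\sum_{i,k}\lambda_k\alpha_{ik}(x)\,e_{ik}.$$
The dictionary consists of:

- *input atoms*: the normalized vectors $b-\Phi b$, for $b$ in a basis of $\mathcal X$;
- *source atoms* $J_0u$ and *sink atoms* $J_pu$, for $u$ in the standard basis of $\mathbb R^\delta$;
- *pipe atoms* $\lambda_ke_{ik}\pm(J_{i-1}g_k-\rho J_ig_k)$, for $1\le i\le p$ and $1\le k\le m$.

All atoms have unit norm, and there are at most $L\delta+2\delta+2pm\le5L\delta$ of them. Let $w$ equal $1$ on the sink atoms and their negatives, and $0$ elsewhere.

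*The coding problem.* Let $x\in\mathcal X$. Projecting $Dc=x$ onto $\mathcal X$ determines the coefficients of the input atoms, which contribute $x-\Phi x$. The other atoms must therefore represent $\Phi x$.

Denote the source and sink coefficients by $y,z\in\mathbb R^\delta$, and those of the two pipe atoms with index $(i,k)$ by $c'_{ik},c''_{ik}$. Set $v_{ik}=c'_{ik}-c''_{ik}$ and $f_i=\sum_kv_{ik}g_k$. The constraints are
$$c'_{ik}+c''_{ik}=\alpha_{ik}(x),\qquad y+f_1=\beta x,\qquad f_{i+1}=\rho f_i\ \ (i<p),\qquad z=\rho f_p.$$
Writing $f=f_1$, we get $f_i=\rho^{i-1}f$ and $z=f/2$. Moreover, $|c'_{ik}|+|c''_{ik}|=\max(|\alpha_{ik}(x)|,|v_{ik}|)$. Up to an additive term that depends only on $x$, the objective is thus
$$\Gamma=\|\beta x-f\|_1+\tfrac12\|f\|_1+\sum_{i,k}\big(|v_{ik}|-|\alpha_{ik}(x)|\big)_+ .\tag{3}$$
The choice $v=0$ is feasible and gives $\Gamma=\|\beta x\|_1$. The output of the classifier is $w^Tc^+=\|z\|_1=\|f\|_1/2$.

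*First class.* If $x\in\mathcal S_i$, then $\alpha_{ik}(x)=0$ for all $k$. The last sum in (3) is at least $\sum_k|v_{ik}|\ge2\|f_i\|_1\ge\|f\|_1$. Hence $\Gamma\ge\|\beta x\|_1+\frac12\|f\|_1$, and every code has $f=0$.

*Second class.* If $x\in\mathcal T_j\setminus\{0\}$, then $\beta x\ne0$. For each $i$, at least $\delta$ of the numbers $\alpha_{ik}(x)$ are nonzero, and the corresponding vectors $g_k$ span $\mathbb R^\delta$. For small $t>0$, we can therefore realize $f=t\beta x$ with $|v_{ik}|\le|\alpha_{ik}(x)|$ for all $i,k$. This gives $\Gamma=(1-t/2)\|\beta x\|_1$, whereas $f=0$ forces $\Gamma\ge\|\beta x\|_1$. Every code thus has $f\neq0$. ∎

The bound is optimal up to the factor $5$, since $L\delta$ atoms are needed just to span $L$ independent subspaces of dimension $\delta$.

Theorems 1 and 2 apply to the same data when $L=4\delta$ and $n=16\delta^2$. Every split of these subspaces into two classes is separated with $20\delta^2$ atoms, while detection requires $2^\delta$.

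## V. Dictionaries of noisy samples

The previous construction is tailored to the subspaces. We now consider a dictionary that needs only labeled samples. For each $j$, draw $M$ independent vectors $s+z$, where $s$ is standard Gaussian in $\mathcal W_j$ and $z$ is an independent standard Gaussian vector in $\mathbb R^n$. After normalization, they form *block $j$* of a dictionary $D$ with $N=LM$ atoms.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\kappa<1$, $0<\eta<1/2$ and $\gamma=\eta(1-\kappa)/C_0$. Assume that*
$$M\ge n\,(L/\gamma)^{C_0/\gamma},\qquad n\ge C_0\gamma^{-2}(\delta+\log N).$$
*Then, with probability at least $1-e^{-\gamma^2n/C_0}$, the following holds for all $i$ and all $x\ne0$ with $\operatorname{dist}(x,\mathcal W_i)\le\gamma\|x\|_2$. Every code of $x$ puts at least a fraction $1-\eta$ of its $\ell_1$ norm on block $i$.*

*Proof:* Below, $C$ denotes absolute constants that may change from line to line and do not depend on $C_0$. We use three standard facts.

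- (F1) A $1$-Lipschitz function of a Gaussian vector with covariance at most $I$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [7].
- (F2) With probability at least $1-e^{-n}$, a set of $C(n/q)\log(2/q)$ independent samples from a distribution on $\mathbb R^n$ meets every half-space of probability at least $q$ [8].
- (F3) If two Gaussian processes have the same mean function, the one whose increments have larger variances has the larger expected supremum [9].

Let $A$ be the matrix of unnormalized samples. Define $\tau>0$ by $Ne^{-\tau^2/2}=\gamma^2n$. The assumptions give $1\le\tau^2\le2\log N\le2\gamma^2n/C_0$.

Fix $i$ and write $\Pi=\Pi_{\mathcal W_i}$. We establish four estimates, each failing with probability at most $CNe^{-\gamma^2n/C}$. For large $C_0$, a union bound over $i$ then gives the stated probability.

*(a) Every column $a$ of $A$ satisfies $\big|\|a\|_2/\sqrt n-1\big|\le3\gamma$.*

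This follows from (F1) applied to $\|s\|_2$ and $\pm\|z\|_2$, since $\delta\le\gamma^2n$.

*(b) Let $\Sigma=I+\Pi$ and $\tau'=(1-\gamma)\tau$. Every $x\in\mathbb R^n$ can be written as $Ac$ with $\|c\|_1\le\|\Sigma^{-1/2}x\|_2/\tau'$.*

The vectors $\Sigma^{-1/2}a$ of block $i$ are standard Gaussian. It suffices that they meet every half-space $\{y:\langle u,y\rangle>\tau'\}$ with $\|u\|_2=1$, for then their convex hull contains the ball of radius $\tau'$. These half-spaces have probability at least $e^{-\tau'^2/2}/(C\tau)$. By (F2), we need $M\ge Cn\tau^3e^{\tau'^2/2}$.

Since $M=\gamma^2ne^{\tau^2/2}/L$ and $\tau^2-\tau'^2\ge\gamma\tau^2$, it is enough that $e^{\gamma\tau^2/2}\ge CL\tau^3/\gamma^2$. For large $C_0$, this follows by multiplying the inequalities
$$e^{\gamma\tau^2/4}\ge(M/n)^{\gamma/2}\ge(L/\gamma)^{C_0/2},\qquad e^{\gamma\tau^2/4}\ge(\gamma\tau^2)^{3/2}/C.$$

*(c) Let $\sigma_a=\sqrt2$ on block $i$ and $\sigma_a=\sqrt{1+\kappa^2}$ elsewhere. For all unit $u\in\mathcal W_i$ and all $c$,*
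$$\langle u,Ac\rangle\le\tau\sum_a\sigma_a|c_a|+C\gamma\sqrt n\,\|c\|_2 .$$

The matrix $Y$ with columns $\Pi a/\sigma_a$ has independent centered Gaussian columns, with covariance at most the identity of $\mathcal W_i$. Consider the convex, $1$-Lipschitz function
$$Z(Y)=\sup\{\langle u,Yc\rangle-\tau\|c\|_1:\ u\in\mathcal W_i,\ \|u\|_2=1,\ \|c\|_2\le1\}.$$
By Jensen's inequality, $\mathbb EZ(Y)\le\mathbb EZ(G)$, where $G$ has independent standard Gaussian columns in $\mathcal W_i$.

We compare $\langle u,Gc\rangle$ with $\langle g,u\rangle+\langle h,c\rangle$, where $g\in\mathcal W_i$ and $h\in\mathbb R^N$ are independent and standard Gaussian. The increment variances of the second process exceed those of the first by $2(1-\langle u,u'\rangle)(1-\langle c,c'\rangle)\ge0$. By (F3),
$$\mathbb EZ(G)\le\sqrt\delta+\big(N\,\mathbb E(|h_1|-\tau)_+^2\big)^{1/2}\le\sqrt\delta+\big(Ne^{-\tau^2/2}\big)^{1/2}\le2\gamma\sqrt n .$$
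By (F1), $Z(Y)\le3\gamma\sqrt n$ with the required probability. Applying this bound to the normalized vector $(\sigma_ac_a)_a$ gives (c).

*(d) Let $B=(I-\Pi)A$. For all $c$, $\ \sqrt n\,\|c\|_2\le C\big(\tau\|c\|_1+\|Bc\|_2\big)$.*

For a fixed unit vector $c$, the vector $Bc$ is Gaussian on $\mathcal W_i^\perp$, with covariance between $I$ and $2I$. As $\dim\mathcal W_i^\perp\ge0.9n$, its norm lies in $[\frac34\sqrt n,\frac32\sqrt n]$ except with probability $2e^{-n/C}$.

Let $k=\lfloor n/(C_1\tau^2)\rfloor$, where $C_1$ is a large absolute constant. For large $C_0$ we have $k\ge1$. Choose a $\frac14$-net on the unit sphere of each support of size $k$. These nets have at most $(9eN/k)^k\le\exp\big(n(C+\log C_1)/C_1\big)$ points in total, so the union bound applies. Passing from the nets to the spheres gives
$$\tfrac14\sqrt n\,\|c\|_2\le\|Bc\|_2\le2\sqrt n\,\|c\|_2\qquad\text{for all $k$-sparse }c.$$
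Split an arbitrary $c$ into groups $c^{(0)},c^{(1)},\dots$ of at most $k$ entries, filled in order of decreasing magnitude. Then $\sum_{l\ge1}\|c^{(l)}\|_2\le\|c\|_1/\sqrt k$, and hence $\|c^{(0)}\|_2\le4\|Bc\|_2/\sqrt n+8\|c\|_1/\sqrt k$. This proves (d).

*Conclusion.* Let $x$ be a unit vector within $\gamma$ of $\mathcal W_i$, and let $\hat c$ be a code of $x$ in $D$. Put $c_a=\hat c_a/\|a\|_2$, so that $Ac=x$. Since $\|\Sigma^{-1/2}x\|_2^2\le(1+\gamma^2)/2$, the minimality of $\hat c$ together with (a) and (b) gives
$$\sqrt2\,\tau\|c\|_1\le1+C\gamma .$$
As $\|Bc\|_2\le\gamma$, estimate (d) gives $\sqrt n\|c\|_2\le C$.

Let $\mu$ be the fraction of $\|c\|_1$ outside block $i$. Apply (c) with $u=\Pi x/\|\Pi x\|_2$, and note that $\sqrt{(1+\kappa^2)/2}\le1-(1-\kappa)/4$. We obtain
$$1-\gamma\le\langle u,x\rangle\le(1+C\gamma)\Big(1-\frac{\mu(1-\kappa)}4\Big)+C\gamma .$$
Thus $\mu\le C\gamma/(1-\kappa)$. By (a), the corresponding fraction for $\hat c$ is at most $2\mu$, which is at most $\eta$ for large $C_0$. ∎

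Take $w=-1$ on the signed atoms of the first class and $w=1$ on those of the second. Then $w^Tc^+$ has the correct sign and magnitude at least $(1-2\eta)\|c\|_1$, throughout a conical neighborhood of the subspaces. The same dictionary serves for every split into two classes. For fixed $L$, $\kappa$ and $\eta$, the theorem applies with $n=O(\delta)$ and $N=O(\delta)$.

## VI. Related work

The closest work is [1], which solves both problems with a number of atoms of order $L\,(C\sqrt\delta/(1-\kappa))^\delta$. Conditions under which a *given* dictionary has the detection property appear in [3]–[6] and [10], including necessary and sufficient ones. Theorem 1 instead bounds the size of *every* such dictionary. We know of no earlier superpolynomial lower bound of this kind.

Approximate detection with noisy atoms was studied in [11]. That result requires the inradius of each block to exceed its coherence with the other blocks. The inradius of $M$ unit vectors in dimension $\delta$ is $O(\sqrt{\log M/\delta})$, so this condition demands exponentially many atoms when all principal angles equal a fixed acute angle. Theorem 3 covers that case with constant redundancy, and it uses the noise to its advantage. For a different feature map, Xu et al. [12] separate two subspaces by a random quadratic layer whose width is polynomial in $\delta$ and depends on the smallest angle.

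Several ideas in the proofs have precedents. Points force further points on nearby segments in the quadratic lower bound for planar conforming Delaunay triangulations [13]. Theorem 1 iterates a mechanism of this kind across dimensions. Parametric linear programs are known to express continuous piecewise affine maps [14]. Theorem 2 is in that spirit, with the added constraints of sign symmetry, unit norms and linear size. In Theorem 3, step (b) is a form of Gluskin's estimate for Gaussian polytopes [15], step (c) is a Chevet-type comparison, and step (d) is the usual restricted isometry argument [16].

## VII. Discussion and open questions

Subspace detection is a sufficient condition for classification, but it can cost exponentially more than classification itself. Our two constructions avoid this cost by moving the atoms away from the data.

The results have limits. The proof of Theorem 1 uses the exact normalization of the atoms, and its angles are doubly exponentially small in $\delta$. Proposition 1 has a fixed angle but exponentially many subspaces. We do not know whether an exponential bound holds for polynomially many subspaces when the angles are inverse polynomial, or when the atoms may have arbitrary norms.

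Theorem 2 uses directions orthogonal to the data and gives no quantitative margin. Does a polynomial bound hold in every ambient dimension, without padding? Finally, the redundancy in Theorem 3 grows quickly as $\kappa\to1$, and we have not determined the best dependence.
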